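\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{One Uniform Angle:\\ A Short Proof of an Exact Grokking Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model groks when its test error falls long after its training error has
done so. Saheb Pasand and Dohmatob gave an explicit formula for such a test
error curve, for gradient descent on an ill-conditioned Gaussian problem in
the plane. We give a short proof from first principles. First, a test point
amounts to a single uniformly distributed angle, and the formula is the
distribution function of that angle. Second, gradient descent is a
contraction, so it stays near its population version at all times. The proof
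uses no orthant probabilities, no least-squares solution and no approximation
of matrix powers. It gives an error of order $n^{-1/2}$ in the sample size
$n$, simultaneously for all iterations. It also shows that the published
formula needs a sign condition on the initialization. We prove the formula
under that condition, show that it fails otherwise, and give the correct
curve in the remaining case.
\end{abstract}

\section{Introduction}
\emph{Grokking} is a long delay between fitting the training data and
generalizing \citep{power}. \citet{egd} attribute it to the unequal speeds of
gradient descent along different directions, and propose an optimizer which
equalizes those speeds. Their main theoretical result (their Theorem~1)
concerns a linear classifier with one fast and one slow feature. It expresses
the test error at each iteration as a ratio of two arccosines, truncated
at~$1$. The truncation is the plateau.

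The original proof passes through a more complicated expression in three
angles, and estimates these angles from the explicit solution of the empirical
dynamics. In this note we show that both computations can be avoided.

\textbf{Contributions.}
\begin{itemize}
\item[--] \emph{A Two-Step Proof.} One identity for the classification margin
gives both the test distribution and the test error. One subtraction of
recursions controls the effect of sampling. The probabilistic inputs are the
rotation invariance of the standard Gaussian and the variance of a sample
mean.
\item[--] \emph{All Iterations and All Initializations.} The error bound is
uniform over the infinite time horizon. The same argument covers
initializations on either side of the ground truth, and the curves on the two
sides turn out to differ (Remark~\ref{rmk:sign}).
\end{itemize}

\section{Related Work}
\textbf{The Original Proof.}
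The model, the formula and the idea of measuring angles after whitening are
due to \citet{egd}. Theirs is the only earlier proof we know of. It solves the
empirical recursion in terms of matrix powers and the least-squares estimator,
and approximates these in two lemmas attributed to the law of large numbers.
Gaussian orthant formulae then express the test error through the three
pairwise angles between the iterate, the ground truth and the vector defining
the test set. The reduction of this expression to a truncated ratio is left
implicit, as is uniformity in the iteration number.

\textbf{Solvable Models of Grokking.}
\citet{zunkovic} compute the test error of a perceptron as the volume cut from
a ball by a hyperplane. \citet{levi} analyze linear teacher--student models,
and \citet{xu} prove grokking in ridge regression. \citet{vedantam} study a
linear classifier with a bias, and obtain a clipped linear approximation to
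the test accuracy when the test margins are uniform. \citet{gning} derive
plateau lengths for a bilinear model. These works concern other models than
the one treated here.

\textbf{Halfspaces and Angles.}
Our tools are classical. Two homogeneous halfspaces disagree on a standard
Gaussian vector with probability equal to their angle divided by $\pi$
\citep{sheppard}. Our first step adapts the planar rotation argument for this
fact, familiar from \citet{gw}, to the conditioned test distribution.
Describing planar halfspaces by arcs is also standard in learning theory; see
for example \citet[Section~2]{kl}. Our second step is the usual perturbation
estimate for a contraction. None of the cited results is assumed in the proof.

\section{The Simplified Setup and its Grokking Profile}
We keep the setting and notation of \citet[Section~3]{egd}. Norms are
Euclidean for vectors and spectral for matrices.

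\textbf{Data Distribution.}
Fix $\varepsilon\in(0,1]$, $s\ge0$ and $\theta\in(0,\pi/2)$. Put
$\Sigma:=\operatorname{diag}(1,\varepsilon)$ and $v:=(\cos\theta,\sin\theta)$,
and let $z\sim\mathcal N(0,\Sigma)$. A point $x$ has label
$y=\operatorname{sign}(x^{(1)})$. The training points $x_1,\dots,x_n$ are
independent draws of $z$ conditioned on $|z^{(1)}|\ge s$. A test point is a
draw of $z$ conditioned on $(z^\top v)z^{(1)}\le0$. The other unit vector at
angle $\theta$ to the first axis, $(\cos\theta,-\sin\theta)$, is covered by
reflecting the second coordinate of data and weights.

\textbf{Model.}
A weight vector $w\in\mathbb R^2$ predicts $\operatorname{sign}(x^\top w)$.
Its test error is $E(w):=\mathbb P(y\,x^\top w\le0)$, where the probability is
over a fresh test point.

\subsection{Gradient-Descent Dynamics}
Gradient descent on $\frac1{2n}\sum_i(x_i^\top w-y_i)^2$, with step size
$\eta$ and a fixed starting point $w(0)=u=(u_1,u_2)$, reads
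\begin{equation}\label{eq:gd}
w(k)=Aw(k-1)+b,\qquad
A:=I-\frac\eta n\sum_{i=1}^nx_ix_i^\top,\qquad
b:=\frac\eta n\sum_{i=1}^ny_ix_i .
\end{equation}
Set
\[
m_1:=\mathbb E|x_i^{(1)}|,\qquad m_2:=\mathbb E|x_i^{(1)}|^2,\qquad
\alpha:=1-\eta m_2,\qquad \beta:=1-\eta\varepsilon .
\]
The original statement asks for a sufficiently small step size. We allow any
$0<\eta<\min(2/m_2,1/\varepsilon)$, so that $|\alpha|<1$ and $0<\beta<1$.
Define
\begin{gather*}
\mu_k:=\alpha^ku_1+(1-\alpha^k)\frac{m_1}{m_2},\qquad
\nu_k:=\beta^ku_2,\qquad
L_k:=\sqrt{\mu_k^2+\varepsilon\nu_k^2},\\
r_k:=\frac{\mu_k}{L_k},\qquad
r:=\frac{\cos\theta}{\sqrt{\cos^2\theta+\varepsilon\sin^2\theta}} .
\end{gather*}
Let $K:=\{k\ge1:L_k>0\}$ be the set of iterations at which $r_k$ is defined.
If $u_2\ne0$, it contains every $k\ge1$.

\begin{theorem}\label{thm:main}
For $k\in K$, let
\begin{equation}\label{eq:profile}
F_k:=\begin{cases}
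\min\bigl(1,\ \arccos(r_k)/\arccos(r)\bigr),&\text{if }u_2\ge0,\\[3pt]
1-\min\bigl(1,\ \arccos(-r_k)/\arccos(r)\bigr),&\text{if }u_2<0.
\end{cases}
\end{equation}
There is a constant $C=C(\varepsilon,s,\theta,\eta,u)$ such that, for every
$n\ge1$,
\[
\mathbb E\,\sup_{k\in K}\bigl|E(w(k))-F_k\bigr|\le\frac C{\sqrt n}.
\]
In particular, for any $\delta\in(0,1)$, with probability at least $1-\delta$
we have $|E(w(k))-F_k|\le C/(\delta\sqrt n)$ for all $k\in K$ at once.
\end{theorem}

The first line of \eqref{eq:profile} is the formula in Theorem~1 of
\citet{egd}. The complete proof is in Appendix~\ref{app:main}. The next two
remarks compare the statements and play no role in the proof.

\begin{remark}[The sign condition is necessary]\label{rmk:sign}
The original theorem asserts the first line of \eqref{eq:profile} with no
condition on $u_2$. Suppose $u_2<0$, and write $a:=\arccos(r_k)\in(0,\pi)$ and
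$\omega:=\arccos(r)\in(0,\pi/2)$. Then
\[
F_k=\max\Bigl(0,\frac{a-(\pi-\omega)}{\omega}\Bigr)
<\min\Bigl(1,\frac a\omega\Bigr),
\]
so that assertion fails at every iteration. For example, if $u_1\ge0>u_2$ and
$\eta<1/m_2$, then $a<\pi/2$ and $F_k=0$ for all $k\ge1$, however large
$|u_2|$ is. Thus Theorem~\ref{thm:main} proves the published formula for
exactly those initializations for which it is true.
\end{remark}

\begin{remark}[Relative error]
The original theorem is written $E(w(k))\simeq F_k$. Our bound gives
$E(w(k))=(1+O_{\mathbb P}(n^{-1/2}))F_k$ uniformly on any set of iterations
where $F_k$ is bounded away from zero. When $u_2>0$, this includes every fixed
finite horizon. A relative bound over all $k$ is impossible. Indeed,
$F_k\to0$, whereas with high probability $w(k)$ tends to the least-squares
solution $\hat w$. For $n\ge2$ the coordinate $\hat w_2$ is almost surely
nonzero, and its law is symmetric under reflection of the second feature. So
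with probability $1/2$ we have $\hat w_2>0$, and then $E(\hat w)>0$ by
\eqref{eq:cdf} below.
\end{remark}

The profile determines the time to grok. Let $k_*$ be the least $k\ge1$ such
that $F_j<1$ for all $j\ge k$.

\begin{corollary}[Plateau length]\label{cor:plateau}
Let $u_2>0$ and $\eta<1/m_2$. Put $\tau:=u_2m_2/(m_1\tan\theta)$ and
$\sigma:=1-u_1m_2/m_1$.

(A) \textbf{Large Initialization.} If $\tau>1$, then
$k_*\sim(\log\tau)/(\eta\varepsilon)$ as $\varepsilon\to0$ with the other
parameters fixed.

(B) \textbf{Small Initialization.} If $\tau<1$, then
$k_*\le1+\frac1{\eta m_2}\log\max\bigl(1,\frac{|\sigma|}{1-\tau}\bigr)$ for
every $\varepsilon$.
\end{corollary}

Part (A) recovers the $1/(\eta\varepsilon)$ law of \citet[Corollary~1]{egd},
except that $\tan\theta$ belongs in the denominator of $\tau$. In part (B) the
plateau of the limiting profile stays bounded as $\varepsilon\to0$, in place
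of the order $\log(1/\varepsilon)$ stated there.

\subsection{Why the Proof is Short}
The test distribution lives on the points which $v$ misclassifies. After
whitening and multiplying by the label, a Gaussian point has a uniform angle
$T\in(0,\pi)$. A classifier tilted by $\psi\in[0,\pi]$ from the ground truth
errs exactly when $T\le\psi$. If $\omega$ is the tilt of $v$, the test error
is therefore $\mathbb P(T\le\psi\mid T\le\omega)=\min(1,\psi/\omega)$.

\begin{mdframed}
\textbf{Insight \#1.} \emph{Being a test point and being misclassified are two
thresholds on the same uniform variable. The plateau lasts as long as the
first event is contained in the second.}
\end{mdframed}

The pair $(\mu_k,\nu_k)$ obeys \eqref{eq:gd} with $A$ and $b$ replaced by
their means. At each step, its distance to $w(k)$ shrinks by a fixed factor
and then grows by at most a sampling error.

\begin{mdframed}
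\textbf{Insight \#2.} \emph{The empirical recursion does not have to be
solved. Comparing it with the population recursion gives one bound for all
iterations.}
\end{mdframed}

\section{Concluding Remarks}
The grokking profile of \citet{egd} is a uniform distribution function,
evaluated along the population trajectory of gradient descent. This accounts
for both the plateau and its dependence on the sign of the slow coordinate.

\textbf{Future Work.}
As in the original theorem, $\varepsilon$ is fixed while $n$ grows, and we
have not optimized the constant $C$. It would be useful to describe the
profile when $\varepsilon\to0$ and $n\to\infty$ together.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $\bar w(k):=(\mu_k,\nu_k)$. For $w\ne0$, let $\psi(w)\in(-\pi,\pi]$ be
the polar angle of $\Sigma^{1/2}w=(w_1,\sqrt\varepsilon\,w_2)$. Put
$\omega:=\psi(v)=\arccos(r)\in(0,\pi/2)$.

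\paragraph{Step 1: A test point is a uniform angle.}
The vector $\operatorname{sign}(z^{(1)})\Sigma^{-1/2}z$ is a standard Gaussian
folded onto the right half-plane. By rotation invariance it equals
$R(\sin T,-\cos T)$, with $R>0$ and $T$ uniform on $(0,\pi)$. Hence, for
$w\ne0$,
\begin{equation}\label{eq:margin}
\operatorname{sign}(z^{(1)})\,z^\top w
=R\,\|\Sigma^{1/2}w\|\,\sin\bigl(T-\psi(w)\bigr).
\end{equation}
If $w_2\ge0$, then $\psi(w)\in[0,\pi]$, and \eqref{eq:margin} is nonpositive
exactly when $T\le\psi(w)$. Taking $w=v$ shows that the test distribution is
obtained by conditioning on $T\le\omega$. Therefore
\begin{equation}\label{eq:cdf}
E(w)=\mathbb P\bigl(T\le\psi(w)\mid T\le\omega\bigr)
=\min\bigl(1,\psi(w)/\omega\bigr)\qquad\text{if }w_2\ge0 .
\end{equation}
If $u_2\ge0$, apply this to $\bar w(k)$, whose angle is $\arccos(r_k)$. If
$u_2<0$, apply it to $-\bar w(k)$, whose angle is $\arccos(-r_k)$, and use
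$E(w)=1-E(-w)$. In both cases $E(\bar w(k))=F_k$ for $k\in K$.

By \eqref{eq:margin}, for any $w\neq0$ the number $\omega E(w)$ is the length
of the overlap of the arc $(0,\omega)$ with the half-circle
$[\psi(w)-\pi,\psi(w)]$. Turning a half-circle through an angle $t$ changes
this overlap by at most $t$. So for $w,w'\ne0$,
\begin{equation}\label{eq:lip}
|E(w)-E(w')|\le\angle\bigl(\Sigma^{1/2}w,\Sigma^{1/2}w'\bigr)/\omega .
\end{equation}

\paragraph{Step 2: The iterates stay near $\bar w(k)$.}
The second coordinate of a training point is $\mathcal N(0,\varepsilon)$ and
independent of the first. So $\mathbb EA=\operatorname{diag}(\alpha,\beta)$
and $\mathbb Eb=(\eta m_1,0)$, and the definitions of $\mu_k,\nu_k$ give
$\bar w(k)=(\mathbb EA)\bar w(k-1)+\mathbb Eb$. Subtracting this from
\eqref{eq:gd}, the difference $d_k:=w(k)-\bar w(k)$ satisfies
\begin{equation}\label{eq:diff}
d_k=Ad_{k-1}+(A-\mathbb EA)\bar w(k-1)+(b-\mathbb Eb),\qquad d_0=0 .
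\end{equation}
Since $\bar w(k)$ converges to $(m_1/m_2,0)\ne0$, there are constants
$0<\ell\le1\le B$ with $\|\bar w(k)\|\le B$ for all $k\ge0$ and $L_k\ge\ell$
for all $k\in K$. Put
\[
g:=1-\max(|\alpha|,\beta)>0,\qquad
\Delta:=\|A-\mathbb EA\|+\|b-\mathbb Eb\|,\qquad
h:=\frac{2B\Delta}{g\ell}.
\]
We claim that, for every training sample,
\begin{equation}\label{eq:det}
\sup_{k\in K}|E(w(k))-F_k|\le\frac{\pi h}{2\omega}.
\end{equation}
If $h\ge1$, the right side exceeds $1$ and there is nothing to prove. If
$h<1$, then $\Delta<g/2$, so $\|A\|\le1-g/2$. Now \eqref{eq:diff} gives
$\|d_k\|\le(1-g/2)\|d_{k-1}\|+B\Delta$, and by induction
$\|d_k\|\le2B\Delta/g=h\ell$ for all $k$. As $\varepsilon\le1$, for $k\in K$
the vector $\Sigma^{1/2}w(k)$ lies within $hL_k$ of $\Sigma^{1/2}\bar w(k)$,
which has length $L_k$. It is therefore nonzero, and the angle between the two
is at most $\arcsin h\le\pi h/2$. Thus \eqref{eq:lip} gives \eqref{eq:det}.

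Finally, each entry of $A-\mathbb EA$ and of $b-\mathbb Eb$ is an average of
$n$ i.i.d.\ centered variables of finite variance. Hence
$\mathbb E\Delta=O(n^{-1/2})$, and taking expectations in \eqref{eq:det}
proves the bound. The last assertion of the theorem is Markov's inequality.
\qed

\subsection{Proof of Corollary~\ref{cor:plateau}}
Since $\nu_k>0$, equation \eqref{eq:cdf} shows that $F_k=1$ exactly when
$\psi(\bar w(k))\ge\omega$, that is, when $\nu_k\ge\mu_k\tan\theta$.
Substituting $\nu_k=\beta^ku_2$ and $\mu_k=(1-\sigma\alpha^k)m_1/m_2$ gives
\[
F_k=1\iff\tau\beta^k+\sigma\alpha^k\ge1 .
\]

(A) Fix $t>0$ and let $k=\lceil t/(\eta\varepsilon)\rceil$. As
$\varepsilon\to0$, we have $\beta^k\to e^{-t}$ and $\alpha^k\to0$. If
$t<\log\tau$, then $F_k=1$ for small $\varepsilon$, so $k_*>k$. If
$t>\log\tau$, then for small $\varepsilon$ and all $j\ge k$ we have
$\tau\beta^j+\sigma\alpha^j\le\tau\beta^k+|\sigma|\alpha^k<1$, so $k_*\le k$.
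Hence $\eta\varepsilon k_*\to\log\tau$.

(B) We have $\tau\beta^k+\sigma\alpha^k\le\tau+|\sigma|e^{-\eta m_2k}$. This
is less than $1$ whenever
$\eta m_2k>\log\max\bigl(1,|\sigma|/(1-\tau)\bigr)$. \qed

\end{document}
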